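# Similarity of Functions and a Two-Sided Combinatorial Bound on the Probability of Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov bounded the probability of overfitting by an exact hypergeometric tail multiplied by the local shatter coefficient. We replace this coefficient by a *soft shatter coefficient*, which depends only on the error counts of the functions and the Hamming distances between them. It never exceeds the ordinary coefficient, it may be exponentially smaller, and the tail remains exact. We also prove a converse that applies to each individual set of functions. For balanced partitions and bounded odds ratios, the soft coefficient determines the true multiplier of the tail in every layer up to an absolute power, as long as the probability of overfitting is at most 1/2. Both bounds extend to learning algorithms that return functions with prescribed frequencies.

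A bound of the Vapnik–Chervonenkis (VC) type has two factors: the probability that one function overfits, and the number of functions. Vorontsov [1] made the first factor exact and restricted the second to the functions that the algorithm can return on the given sample. In his experiments, the second factor was still too large by two to four orders of magnitude. He named two causes: nearly identical functions are counted separately, and a rarely returned function counts as much as a typical one. He left open the problem of accounting for them.

We account for both. To every set $B$ of functions we assign a number $\tilde\Delta(B)\le |B|$. We prove that the probability $P_\varepsilon(B)$ that some function in $B$ overfits satisfies

$$\min\Big\{\tfrac12,\ e^{-6}\,\tilde\Delta(B)^{c}\,\Gamma_{\min}\Big\}\ \le\ P_\varepsilon(B)\ \le\ \tilde\Delta(B)\,\Gamma_{\max}.$$

Here $\Gamma_{\min}$ and $\Gamma_{\max}$ are the least and greatest probabilities of overfitting of a single function in $B$. They coincide if all functions make the same number of errors. The exponent $c$ is explicit and involves neither the cardinality nor the dimension of $B$. The right inequality strengthens Theorems 4.2 and 4.3 of [1], and the left inequality limits any further strengthening.

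In Section 1, we state the problem and review earlier bounds. In Section 2, we define the soft shatter coefficient. In Section 3, we prove the upper bound. In Section 4, we prove the converse. In Section 5, we take the frequencies of functions into account. In Section 6, we compare the bounds on examples.

## 1. PROBABILITY OF OVERFITTING

Fix a full sample of $L=l+k$ objects, numbered $1,\dots,L$, where $l,k\ge1$. Fix an accuracy $\varepsilon\in(0,1)$, and put $p=l/L$ and $\sigma=p(1-p)$. As in [1], the training sample $S$ is a uniformly distributed $l$-element subset of the objects, and the loss is binary.

We identify a function $a$ with the set of objects on which it errs, and also with the indicator vector $(a_1,\dots,a_L)$ of this set. The shatter coefficient of a set $B$ of functions is then $|B|$. The Hamming distance is denoted by $\rho(a,b)$. The functions with $|a|=m$ form the *$m$th layer*. A quantity indexed by a layer is written with the index $a$ when the layer is that of $a$.

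**Definition 1.1.** A function $a$ *overfits* on $S$ if $|a\setminus S|/k-|a\cap S|/l\ge\varepsilon$. The probability that some $a\in B$ overfits is denoted by $P_\varepsilon(B)$.

In the $m$th layer, overfitting means that $|a\cap S|\le s_m=\lfloor p(m-\varepsilon k)\rfloor$. Its probability is $\Gamma_m=H_m(s_m)$, where

$$h_m(j)=\frac{C_m^jC_{L-m}^{l-j}}{C_L^l},\qquad H_m(s)=\sum_{j\le s}h_m(j).$$

Functions with $\Gamma_a=0$ never overfit, and we delete them from all sets. Thus $\max\{0,m-k\}\le s_m<pm$ and $0<m<L$. For a given $B$, let $\Gamma_{\min}$ and $\Gamma_{\max}$ be the extreme values of $\Gamma_a$ over $a\in B$.

Put $x_m=pm-s_m$, $\alpha_m=x_m/m$, and $\beta_m=x_m/(L-m)$. Then

$$\frac{s_m}{m}=p-\alpha_m,\qquad \frac{l-s_m}{L-m}=p+\beta_m,\qquad p\varepsilon k\le x_m<p\varepsilon k+1. \tag{1.1}$$

Writing $\operatorname{logit}z=\ln\frac z{1-z}$, define

$$\lambda_m=\operatorname{logit}(p+\beta_m)-\operatorname{logit}(p-\alpha_m)=\ln\frac{(m-s_m)(l-s_m)}{s_m(k-m+s_m)}\in(0,\infty]$$

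and $\lambda(B)=\max_{a\in B}\lambda_a$. The number $\lambda_m$ is the logarithm of the odds ratio of the test and training errors at the threshold of overfitting. For error rates of 30% and 20%, it is about $0.54$.

We will use the following coupling. Order the elements of $a$ and those of its complement independently and uniformly at random. Let $S_a(j,j')$ consist of the first $j$ elements of $a$ and the first $j'$ elements of the complement. Then $S_a(j,l-j)$ has the law of $S$ given $|a\cap S|=j$.

**The local shatter bounds.** A learning algorithm $\mu$ assigns a function $\mu S$ to every training sample. Let $A$ be the set of its values, and let $A_m$ be the part of $A$ in the $m$th layer. Let $Q_\varepsilon$ be the probability that $\mu S$ overfits on $S$. Let $Q_{\varepsilon,m}$ be the probability that it overfits and belongs to $A_m$. Theorems 4.2 and 4.3 of [1] state that

$$Q_{\varepsilon,m}\le|A_m|\,\Gamma_m,\qquad Q_\varepsilon\le|A|\max_m\Gamma_m. \tag{1.2}$$

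**Later combinatorial bounds.** Exact formulas are known for several model families [2]. The splitting and connectivity bound [3] applies to empirical risk minimization over any set. Its gain comes from pairs of functions with nested error sets, so it gives no gain over (1.2) for a set contained in one layer. Frey and Tolstikhin [4] exploit similarity by covering the set with clusters. Hypergeometric tails are also used in [5], together with the growth function. Talagrand [6] obtained the sharp polynomial factor in front of the Gaussian tail for independent samples. His bound concerns the worst class of a given VC dimension, and its constants are unspecified.

**Bounds through the expected supremum.** Transductive complexity bounds [7, 8] combine an expected supremum with a concentration inequality. For independent signs, the expected supremum over any set is known up to a constant factor by the theorem of Bednorz and Latała [9]. Following [10, 11], Liu and Zadik [12] expressed it as a rate–distortion integral; see also [13]. Mourtada [14] determined the logarithm of the Gaussian Shtarkov integral up to a constant factor.

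These results are the closest to ours, and the integral in Definition 2.2 is modeled on those of [10, 12, 13]. However, they do not determine the ratio $P_\varepsilon(B)/\Gamma_m$. A concentration inequality loses the exact tail, and a constant factor in the logarithm of the complexity may turn $|B|$ into a power of $|B|$. To strengthen (1.2), we must avoid both losses.

## 2. SOFT SHATTER COEFFICIENT

**Definition 2.1.** The *entropy at scale* $t\ge0$ of a probability distribution $\pi$ on $B$ is

$$\mathcal H_t(\pi)=-\sum_{a}\pi_a\ln\sum_{b}\pi_b\,e^{-t\rho(a,b)}.$$

This is the logarithm of the similarity-sensitive diversity of order one of Leinster and Cobbold [15]. It vanishes at $t=0$ and is nondecreasing and concave in $t$. Keeping only the term $b=a$ shows that it does not exceed the Shannon entropy. Hence

$$0\le\mathcal H_t(\pi)\le\ln|B|,\qquad \mathcal H_{Ct}(\pi)\le C\,\mathcal H_t(\pi)\quad(C\ge1). \tag{2.1}$$

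We also need the Gibbs variational formula. For real numbers $w_b$ and a distribution $\nu$ on $B$,

$$-\ln\sum_b\pi_be^{-w_b}\le \mathrm{KL}(\nu\|\pi)+\sum_b\nu_bw_b, \tag{2.2}$$

with equality for $\nu_b\propto\pi_be^{-w_b}$. Here KL is the Kullback–Leibler divergence.

Let $\tau(v)=v^2/(4-5v)$ for $0<v\le\frac23$, and let $\tau(v)=v$ for $v\ge\frac23$. This function is continuous and increasing, and $\tau(v)\le\frac32v^2$. For $\lambda>0$ and $u\in(0,1]$, put $\lambda^*=\max\{\lambda,\frac23\}$ and

$$t_\lambda(u)=\tau\big(\min\{\lambda/u,\lambda^*\}\big)\le\min\Big\{\frac{3\lambda^2}{2u^2},\ \lambda^*\Big\}. \tag{2.3}$$

**Definition 2.2.** The *mean entropy* of $B$ is

$$K_\lambda(B)=\sup_\pi\int_0^1\mathcal H_{t_\lambda(u)}(\pi)\,du.$$

It remains to introduce a normalizing factor. Let $f(z)=1/(4\cosh^2(z/2))$ be the logistic density. For a function $a$, give the objects labels $y_i=z_i+\lambda a_i$, where the $z_i$ are independent with density $f$. The $l$ objects with the smallest labels form the *biased sample* $S(y)$. Let $\Theta_a(\lambda)>0$ be the probability that $a$ overfits on $S(y)$. It depends on $a$ only through $|a|$.

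**Definition 2.3.** The *soft shatter coefficient* of a nonempty set $B$ is

$$\tilde\Delta(B)=\inf_{\lambda>0}\ \frac{\exp K_\lambda(B)}{\min_{a\in B}\Theta_a(\lambda)}.$$

We set $\tilde\Delta(\varnothing)=0$.

**Proposition 2.1.** *Let $B$ be nonempty.*

(a) *We have $\tilde\Delta(B)\le|B|$.*

(b) *If $\lambda(B)\le\lambda<\infty$, then $\tilde\Delta(B)\le4\exp K_\lambda(B)$.*

(c) *If $B$ is partitioned into $n$ clusters of diameter at most $d$, then $\mathcal H_t(\pi)\le\ln n+td$ for every $\pi$, and $K_\lambda(B)\le\ln n+2\lambda d$.*

**Proof.** (a) By (2.1), $K_\lambda(B)\le\ln|B|$. As $\lambda\to\infty$, with probability tending to one, all elements of $a$ receive larger labels than all other objects. In that case $|a\cap S(y)|=\max\{0,|a|-k\}\le s_a$. Hence $\Theta_a(\lambda)\to1$.

(b) Call a label low if it is less than $\operatorname{logit}(p+\beta_a)$. An object outside $a$ has a low label with probability $p+\beta_a$. Since $\lambda\ge\lambda_a$, an element of $a$ has a low label with probability at most $p-\alpha_a$.

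If the mean of a binomial distribution is an integer, then it is a median [16]. By (1.1) and independence, with probability at least $1/4$ there are at most $s_a$ low labels in $a$ and at least $l-s_a$ outside $a$. The set $S(y)$ either consists of objects with low labels or contains all of them. In both cases $|a\cap S(y)|\le s_a$. Thus $\Theta_a(\lambda)\ge1/4$.

(c) In Definition 2.1, keep only those $b$ that lie in the cluster of $a$. This bounds $\mathcal H_t(\pi)$ by $td$ plus the Shannon entropy of the cluster, which is at most $\ln n$. Finally, (2.3) gives $\int_0^1t_\lambda(u)\,du\le2\lambda$. ∎

**Remark 2.1.** The supremum over $\pi$ can be bounded by linear algebra. For $t>0$, the matrix $Z_t=(e^{-t\rho(a,b)})_{a,b\in B}$ is positive definite, being a principal submatrix of a Kronecker power of a positive definite $2\times2$ matrix. Leinster and Meckes [17] proved that the maximum diversity does not depend on its order. For orders one and two, this means that $\max_\pi e^{\mathcal H_t(\pi)}=\max_\pi(\pi^{\mathsf T}Z_t\pi)^{-1}$. The Cauchy–Schwarz inequality then gives

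$$K_\lambda(B)\le\int_0^1\ln\big(\mathbf 1^{\mathsf T}Z_{t_\lambda(u)}^{-1}\mathbf 1\big)\,du.$$

The quantity under the logarithm is called the magnitude. A variant of it was used to bound Rademacher averages in [18].

## 3. UPPER BOUND FOR THE PROBABILITY OF OVERFITTING

**Theorem 3.1.** *For all $l$, $k$, $\varepsilon$ and every nonempty set $B$,*

$$P_\varepsilon(B)\le\tilde\Delta(B)\,\Gamma_{\max}.$$

*In particular, every learning algorithm satisfies*

$$Q_{\varepsilon,m}\le\tilde\Delta(A_m)\,\Gamma_m,\qquad Q_\varepsilon\le\tilde\Delta(A)\max_m\Gamma_m. \tag{3.1}$$

By Proposition 2.1(a), (3.1) implies (1.2). The proof passes through the Shtarkov integral [19] of the label densities:

$$W_\lambda(B)=\int_{\mathbb R^L}\max_{a\in B}f_a(y)\,dy,\qquad f_a(y)=\prod_{i=1}^Lf(y_i-\lambda a_i).$$

**Lemma 3.2.** *For every $\lambda>0$, $P_\varepsilon(B)\le W_\lambda(B)\max_{a\in B}\big(\Gamma_a/\Theta_a(\lambda)\big)$.*

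**Proof.** Order $B$ arbitrarily. Let $\mathcal C_a$ be the family of $l$-element sets $S$ for which $a$ is the first maximizer of the score $s_b-|b\cap S|$ over $b\in B$. If any function overfits, then so does this maximizer. Therefore

$$P_\varepsilon(B)=\sum_a\sum_{j\le s_a}\chi_a(j)h_a(j),\qquad \chi_a(j)=\mathrm P\big[S\in\mathcal C_a\ \big|\ |a\cap S|=j\big].$$

Let $S'$ arise from $S$ by replacing an object $i\in a\cap S$ with an object $i'\notin a\cup S$. The score of $a$ grows by one, and no score grows by more. Hence $S\in\mathcal C_a$ implies $S'\in\mathcal C_a$. The coupling $S_a(j,l-j)$ now shows that $\chi_a$ is nonincreasing on the support of $h_a$.

Let $\tilde{\mathrm P}_a$ be the law of $S(y)$ under $f_a$, and let $\tilde h_a$ be the law of $|a\cap S(y)|$. By symmetry, $\tilde{\mathrm P}_a(S)$ depends only on $|a\cap S|$. Exchanging $y_i$ and $y_{i'}$ maps the event $S(y)=S$ onto the event $S(y)=S'$. This exchange does not decrease $f_a$, because $y_i<y_{i'}$ and $f(z-\lambda)/f(z)$ increases in $z$. Thus $\tilde h_a/h_a$ is also nonincreasing.

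Apply Chebyshev's sum inequality to these two nonincreasing functions, with weights $h_a(j)/\Gamma_a$ for $j\le s_a$. We obtain

$$\frac{\Theta_a(\lambda)}{\Gamma_a}\sum_{j\le s_a}\chi_a(j)h_a(j)\le\sum_{j\le s_a}\chi_a(j)\tilde h_a(j)\le\tilde{\mathrm P}_a(\mathcal C_a)=\int_{S(y)\in\mathcal C_a}f_a(y)\,dy.$$

The domains of integration are disjoint for different $a$, so the integrals sum to at most $W_\lambda(B)$. ∎

**Lemma 3.3.** *For every $\lambda>0$, $\ln W_\lambda(B)\le K_\lambda(B)$.*

**Proof.** We replace $\lambda$ in $f_a$ by a variable shift $v>0$ and derive a differential inequality in $v$.

*Step 1: the logistic density.* Put $V=-\ln f$ and $T(z)=V(z)-V(z-v)$. Then

$$\ln\frac{f_a(y)}{f_b(y)}=\sum_i(a_i-b_i)T(y_i).$$

We have $V'(z)=\tanh(z/2)$, $0<V''\le\frac12$, and $|V'''|\le V''$. Hence

$$|T|\le v,\qquad 0<T'\le v/2,\qquad |T''|\le T'. \tag{3.2}$$

The error of the trapezoidal rule for $T(z)=\int_{z-v}^zV'$ is at most $\frac{v^2}8\int_{z-v}^z|V'''|\le\frac{v^2}8T'(z)$. The trapezoidal value differs from each of $vV'(z)$ and $vV'(z-v)$ by $\frac v2T'(z)$. Therefore the vector $g=g(a,y)$ with coordinates

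$$g_i=V'(y_i-va_i)=V'(y_i)-a_iT'(y_i)$$

satisfies

$$|T(y_i)-vg_i|\le\Big(\frac v2+\frac{v^2}8\Big)T'(y_i). \tag{3.3}$$

*Step 2: one distribution $\pi$ for all shifts.* Fix $q>1$ and put $\eta=q^{-1}\ln|B|$. For $\psi\in\mathbb R^B$, define

$$N(y)=\Big(\sum_a\big(e^{-\psi_a}f_a(y)\big)^q\Big)^{1/q},\qquad W(v,\psi)=\int N(y)\,dy,\qquad w_a(y)=\Big(\frac{e^{-\psi_a}f_a(y)}{N(y)}\Big)^q.$$

Let the pair $(a,y)$ have the joint density $w_a(y)N(y)/W$. The function $\ln W$ is convex in $\psi$ by Hölder's inequality. Its gradient in $\psi$ is minus the law of $a$. Its derivative in $v$ is $\mathrm E\langle a,g\rangle$, which is at most $L$ in absolute value. All the logarithmic derivatives involved are bounded, which justifies differentiation under the integral sign.

Let $\pi$ be the law of $a$ for $v=\lambda$ and $\psi=0$. All $\pi_a$ are positive. Set

$$R(v)=\min_\psi\big\{\ln W(v,\psi)+\langle\pi,\psi\rangle\big\}.$$

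The expression in braces is unchanged when a constant is added to all $\psi_a$, and it is at least $\sum_a\pi_a(\psi_a-\min_b\psi_b)$. So the minimum is attained. The function $R$ is Lipschitz. For $v=\lambda$, the point $\psi=0$ is stationary and hence is a minimizer. This gives

$$R(\lambda)=\ln W(\lambda,0)\ge\ln W_\lambda(B). \tag{3.4}$$

Now fix $v$ and a minimizer $\psi$. Then $a$ has the law $\pi$. If $R$ is differentiable at $v$, then $R'(v)=\mathrm E\langle a,g\rangle$, because the function in braces, with this $\psi$ fixed, touches $R$ from above at $v$.

Take the expectation of the identity

$$\ln W+\psi_a=\ln\frac{f_a}{N/W}-\frac1q\ln w_a.$$

The last term contributes at most $\eta$. Also, $\mathrm{KL}(N/W\,\|\,\bar f)\ge0$ for the mixture $\bar f=\sum_b\pi_bf_b$. Therefore

$$R(v)\le\eta+\mathrm E\ln\frac{f_a(y)}{\bar f(y)}. \tag{3.5}$$

Since $|T|\le v$, we have $f_b/f_a\ge e^{-v\rho(a,b)}$. Thus, for all $v>0$,

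$$R(v)\le\eta+\mathcal H_v(\pi). \tag{3.6}$$

*Step 3: integration by parts.* Let $v<\frac23$ be a point at which $R$ is differentiable. Put

$$\kappa=\frac{2v}{4-5v},\qquad d_y(a,b)=\sum_iT'(y_i)|a_i-b_i|.$$

Given $(a,y)$, draw $b$ from the distribution $\nu_b\propto\pi_be^{-\kappa d_y(a,b)}$, and let $M(a,y)$ be its mean vector. Since $|a_i-b_i|=a_i-(2a_i-1)b_i$, we have $M=\nabla\Psi(\theta)$, where

$$\Psi(\theta)=\ln\sum_b\pi_be^{\langle\theta,b\rangle},\qquad \theta_i=\kappa T'(y_i)(2a_i-1).$$

The function $\Psi$ is convex, so for all $a,a'$,

$$\sum_iT'(y_i)(a_i-a_i')\big(M_i(a,y)-M_i(a',y)\big)\ge0.$$

Average this inequality with weights $w_a(y)w_{a'}(y)$, and then over $y$. With $\bar a=\sum_aw_a(y)\,a$, we obtain

$$\mathrm E\sum_iT'(y_i)(a_i-\bar a_i)M_i\ge0. \tag{3.7}$$

Moreover, by (3.2),

$$\frac{\partial M_i}{\partial y_i}=\kappa T''(y_i)(2a_i-1)\operatorname{Var}_\nu b_i\ge-\kappa T'(y_i)\,\mathrm E_\nu|a_i-b_i|. \tag{3.8}$$

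Direct differentiation gives

$$\frac{\partial}{\partial y_i}\ln(w_aN)=-g_i+(q-1)T'(y_i)(a_i-\bar a_i).$$

The integral of $\partial(M_iw_aN)/\partial y_i$ vanishes, since $M_iw_a$ and its derivative are bounded and $N$ decays exponentially. Summing over $a$ and $i$ and using (3.7) and (3.8), we get

$$\mathrm E\langle M,g\rangle\ge\mathrm E\sum_i\frac{\partial M_i}{\partial y_i}\ge-\kappa\,\mathrm E\,d_y(a,b). \tag{3.9}$$

*Step 4: the differential inequality.* By (2.2) and (3.3),

$$\ln\frac{f_a}{\bar f}\le\mathrm{KL}(\nu\|\pi)+\mathrm E_\nu\ln\frac{f_a}{f_b}\le\mathrm{KL}(\nu\|\pi)+v\langle a-M,g\rangle+\Big(\frac v2+\frac{v^2}8\Big)\mathrm E_\nu d_y(a,b).$$

Our choice of $\kappa$ ensures that $\frac v2+\frac{v^2}8+v\kappa\le\kappa$. Hence (3.5) and (3.9) give

$$R(v)-vR'(v)-\eta\le\mathrm E\big[\mathrm{KL}(\nu\|\pi)+\kappa d_y(a,b)\big]=-\mathrm E\ln\sum_b\pi_be^{-\kappa d_y(a,b)}\le\mathcal H_{\tau(v)}(\pi).$$

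Here we used the equality case of (2.2) and the bound $\kappa d_y\le\frac12\kappa v\rho=\tau(v)\rho$.

Since $(R/v)'=-(R-vR')/v^2$, we can integrate over $[\lambda,\lambda^*]$ and apply (3.6) at $\lambda^*=\tau(\lambda^*)$. This yields

$$R(\lambda)\le\eta+\frac\lambda{\lambda^*}\mathcal H_{\tau(\lambda^*)}(\pi)+\int_\lambda^{\lambda^*}\mathcal H_{\tau(v)}(\pi)\frac{\lambda\,dv}{v^2}=\eta+\int_0^1\mathcal H_{t_\lambda(u)}(\pi)\,du.$$

By (3.4), $\ln W_\lambda(B)\le\eta+K_\lambda(B)$. It remains to let $q\to\infty$. ∎

**Proof of Theorem 3.1.** Combine Lemmas 3.2 and 3.3 and take the infimum over $\lambda$. Inequalities (3.1) follow from $Q_{\varepsilon,m}\le P_\varepsilon(A_m)$ and $Q_\varepsilon\le P_\varepsilon(A)$. ∎

## 4. TIGHTNESS OF THE BOUND

Fix a nonempty set $B$. Put $\gamma_a=\alpha_a+\beta_a$ and $\bar\gamma=\max_{a\in B}\gamma_a$. If $B$ lies in one layer, let $\gamma=\bar\gamma$. Otherwise let $\gamma=2\min_{a\in B}\min\{\alpha_a,\beta_a\}$. Finally, put $r=\gamma/\bar\gamma\le1$.

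**Theorem 4.1.** *If $\lambda(B)<\infty$, then*

$$P_\varepsilon(B)\ge\min\Big\{\tfrac12,\ e^{-6}\,\tilde\Delta(B)^c\,\Gamma_{\min}\Big\},\qquad c=\frac{\sigma^2r^2}{320\max\{1,\lambda(B)\}}.$$

**Remark 4.1.** In one layer, $r=1$. If also $l=k$ and $\lambda(B)\le1$, then $c$ is an absolute constant. For several layers, suppose that all error rates $|a|/L$ lie in $[\vartheta,1-\vartheta]$ and that $p\varepsilon k\ge1$. Then $r\ge\vartheta$ by (1.1).

Throughout this section, $\Lambda=\ln(P_\varepsilon(B)/\Gamma_{\min})\ge0$. For all $a,b\in B$,

$$\gamma\le\gamma_a\le1,\qquad \alpha_a|a\setminus b|+\beta_a|b\setminus a|\ge\frac\gamma2\rho(a,b),\qquad \rho(a,b)\le\frac{4x_a}\gamma. \tag{4.1}$$

Indeed, in one layer, $|a\setminus b|=|b\setminus a|$ and $\rho\le2\min\{m,L-m\}\le4m(L-m)/L=4x_a/\gamma$. For several layers, $\alpha_a,\beta_a\ge\gamma/2$ and $\rho\le L=x_a/\alpha_a+x_a/\beta_a$.

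We also need the rate of growth of the hypergeometric tail. For $a\in B$, $m=|a|$, and an integer $j\le pm$,

$$H_m(j-1)\le e^{-4\gamma(pm-j)/x_a}H_m(j). \tag{4.2}$$

To see this, suppose that $h_m(j-1)>0$. Then

$$\ln\frac{h_m(j)}{h_m(j-1)}=\ln\frac{(m-j+1)(l-j+1)}{j(k-m+j)}\ge\operatorname{logit}\frac{l-j}{L-m}-\operatorname{logit}\frac jm\ge\frac{4\gamma_a(pm-j)}{x_a},$$

because the derivative of the logit is at least 4. The last expression increases as $j$ decreases, so summation gives (4.2).

**Entropy at one scale.** The first lemma is a second moment argument in the manner of de Caen [20].

**Lemma 4.2.** *For every distribution $\pi$ on $B$, $\mathcal H_{\gamma^2/2}(\pi)\le\Lambda+3$.*

**Proof.** Let $U_a$ be the event that $a$ overfits. Condition on $|a\cap S|=j\le s_a$, and consider

$$Y=|b\cap S|-j=|(b\setminus a)\cap S|-|(a\setminus b)\cap S|.$$

This is a difference of independent hypergeometric variables with $|b\setminus a|$ and $|a\setminus b|$ draws. By (1.1) and (4.1), $\mathrm EY\ge p(|b|-|a|)+\gamma\rho/2$, where $\rho=\rho(a,b)$. The event $U_b$ implies

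$$Y\le s_b-j\le p(|b|-|a|)+(s_a-j)+1.$$

A hypergeometric variable $X$ with $n$ draws satisfies $\mathrm Ee^{u(X-\mathrm EX)}\le e^{nu^2/8}$ for all real $u$ [21]. Markov's inequality for $e^{-2\gamma Y}$ therefore gives

$$\mathrm P\big[U_b\ \big|\ |a\cap S|=j\big]\le\exp\big(2\gamma(s_a-j+1)-\gamma^2\rho/2\big).$$

Given $U_a$, the probability that $s_a-|a\cap S|\ge n$ is at most $e^{-4\gamma n}$, by (4.2). Hence the conditional mean of $e^{2\gamma(s_a-|a\cap S|)}$ is at most $1+e^{-2\gamma}\le2$. Since $2e^{2\gamma}\le e^3$, we obtain

$$\mathrm P[U_b\mid U_a]\le e^{3-\gamma^2\rho(a,b)/2}.$$

Let $w=\sum_b\pi_b\mathbf 1_{U_b}$. Summing over the support of $\pi$ and applying Jensen's inequality twice, we get

$$P_\varepsilon(B)\ge\sum_a\pi_a\,\mathrm E\big[w^{-1};U_a\big]\ge\sum_a\frac{\pi_a\Gamma_a}{\mathrm E[w\mid U_a]}\ge e^{-3}\,\Gamma_{\min}\exp\mathcal H_{\gamma^2/2}(\pi).\qquad∎$$

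**Gain from changing the function.** To reach the finer scales, we measure how much more the best competitor of $a$ overfits. For a set $S$ of any size, put

$$\Phi(S)=\max_{b\in B}\big(s_b-|b\cap S|\big),\qquad G_a(S)=\Phi(S)-s_a+|a\cap S|.$$

The gain $G_a$ is a nonnegative integer. Adding an element of $a$ to $S$ increases it by 0 or 1. Adding any other object decreases it by 0 or 1.

For $0\le u\le\sigma/2$, let $\mathrm P_a^u$ be the law of the random set that contains the objects independently, with probability $p-u$ inside $a$ and $p+u$ outside $a$. Let $F_a(u)$ be the mean of $G_a$ under $\mathrm P_a^u$.

**Lemma 4.3.** *If $\bar\gamma\le\sigma/8$ and $P_\varepsilon(B)\le\frac12$, then $\gamma F_a(2\bar\gamma)\le\frac83\Lambda+14$ for every $a\in B$.*

**Proof.** Write $m=|a|$, $s=s_a$, $x=x_a$, and $F=F_a(2\bar\gamma)$. We may assume that $F>0$. Independently of each other and of the random orderings, take

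$$j\sim h_m,\qquad j_1\sim\mathrm{Bin}(m,\,p-2\bar\gamma),\qquad j_0\sim\mathrm{Bin}(L-m,\,p+2\bar\gamma).$$

Put $G=G_a(S_a(s,l-s))$ and $G'=G_a(S_a(j_1,j_0))$, so that $\mathrm EG'=F$.

The set $S_a(j,l-j)$ is a uniformly distributed training sample. If $j\le s$, then $a$ overfits on it. If $s<j\le s+G$, then the gain on it is at least $G$, so $\Phi\ge0$ and some function overfits. Hence

$$P_\varepsilon(B)\ge\mathrm P[j\le s+G]=\mathrm E\,H_m(s+G). \tag{4.3}$$

Next, $G\ge G'-\xi$, where $\xi=(j_1-s)_++(l-s-j_0)_+$. We have $s-\mathrm Ej_1\ge m\bar\gamma$ and $\operatorname{Var}j_1\le m/4$. The inequality $(z-d)_+\le z^2/(4d)$, valid for $d>0$, gives $\mathrm E(j_1-s)_+\le1/(16\bar\gamma)$. The second term of $\xi$ is bounded in the same way.

The Efron–Stein inequality [22, Theorem 3.1] bounds $\operatorname{Var}G'$ by the sum, over objects, of the mean squared decrease of $G'$ when the membership of that object is resampled. Let $b$ attain the maximum in $\Phi$ before resampling. A decrease is possible only at the $\rho(a,b)$ objects where $a$ and $b$ differ, and it is at most one. With (4.1), we have shown that

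$$\mathrm E\xi\le\frac1{8\gamma},\qquad \operatorname{Var}G'\le\frac{4x}\gamma. \tag{4.4}$$

Let $g=\min\{F,x/2\}$. The variable $G''=gG'/F\le G'$ has mean $g$ and variance at most $4x/\gamma$. Since $\min\{z,x/2\}\ge z-z^2/(2x)$,

$$\mathrm E\min\{G,x/2\}\ge\mathrm E\min\{G'',x/2\}-\mathrm E\xi\ge\frac34g-\frac2\gamma-\frac1{8\gamma}.$$

By (4.2), $H_m(s+n)\ge e^{2\gamma n}\Gamma_a$ for integers $0\le n\le x/2$. Now (4.3), Jensen's inequality, and $\gamma\le1/32$ give

$$\Lambda\ge2\gamma\big(\mathrm E\min\{G,x/2\}-1\big)\ge\tfrac32\gamma g-\tfrac92.$$

Thus

$$\gamma g\le\tfrac23\Lambda+3. \tag{4.5}$$

It remains to compare $F$ with $g$. Put $Z=G'-\xi-(j-s)$. By (4.3), $\mathrm P[Z\ge0]\le\frac12$, so $Z$ has a nonpositive median. A median minimizes the mean absolute deviation, and therefore $\mathrm EZ\le\mathrm E|Z-(F-x)|$. We have $\mathrm Ej=s+x$ and

$$\operatorname{Var}j=\frac{\sigma m(L-m)}{L-1}\le\frac x{2\gamma}.$$

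Consequently, $F-x-\mathrm E\xi\le\sqrt{9x/(2\gamma)}+\mathrm E\xi$. By (4.4),

$$\gamma F\le\gamma x+\sqrt{9\gamma x/2}+\tfrac14\le2\gamma x+2.$$

Hence $\gamma F\le4\gamma g+2$, whether $g=F$ or $g=x/2$. Substituting (4.5) completes the proof. ∎

Fix a distribution $\pi$ on $B$. Put $F(u)=\sum_a\pi_aF_a(u)$ and $\varphi(u)=\mathcal H_{4u^2/\sigma}(\pi)$. The next lemma is a binary version of the area argument of Zadik [11] and of Liu and Zadik [12]. The leave-one-out estimator and the posterior copy are taken from those papers.

**Lemma 4.4.** *For $0<u\le\sigma/2$,*

$$-F'(u)\ge\frac\sigma{32}\cdot\frac{\varphi(2u)-\varphi(u)}{u^2}.$$

**Proof.** Draw $a\sim\pi$ and then $S\sim\mathrm P_a^u$. Define a binary vector $\hat a(S)$ by

$$\hat a_i=\Phi(S\setminus\{i\})-\Phi(S\cup\{i\}).$$

Including object $i$ changes $G_a$ by $a_i-\hat a_i$. The derivative in $u$ of the probability of its inclusion is $1-2a_i$. Therefore

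$$F'(u)=\mathrm E\sum_i(1-2a_i)(a_i-\hat a_i)=-\mathrm E\,\rho(a,\hat a(S)).$$

Given $S$, let $b$ be an independent copy of $a$. The pairs $(a,S)$ and $(b,S)$ have the same law, so $\mathrm E\rho(a,b)\le-2F'(u)$ by the triangle inequality. Apply (2.2) with $\nu$ equal to the law of $b$ given $a$, and then the data processing inequality for the mutual information $I$. For every $t\ge0$,

$$\mathcal H_t(\pi)\le I(a;b)+t\,\mathrm E\rho(a,b)\le I(a;S)-2tF'(u). \tag{4.6}$$

On the interval $|z-p|\le\sigma/2$ we have $z(1-z)\ge\sigma/2$. The divergence between Bernoulli laws with parameters $z_1$ and $z_0$ is $\int_{z_0}^{z_1}\frac{z_1-z}{z(1-z)}\,dz$. On this interval it is at most $(z_1-z_0)^2/\sigma$. Thus $\mathrm{KL}(\mathrm P_a^u\|\mathrm P_b^u)\le4u^2\rho(a,b)/\sigma$.

As in Haussler and Opper [23], convexity of the logarithm of a sum of exponentials gives

$$I(a;S)=-\mathrm E\ln\sum_{a'}\pi_{a'}\frac{\mathrm P_{a'}^u(S)}{\mathrm P_a^u(S)}\le-\sum_a\pi_a\ln\sum_{a'}\pi_{a'}e^{-\mathrm{KL}(\mathrm P_a^u\|\mathrm P_{a'}^u)}\le\varphi(u).$$

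It remains to take $t=16u^2/\sigma$ in (4.6). ∎

**Proof of Theorem 4.1.** Assume that $P_\varepsilon(B)\le\frac12$, and put $\lambda=\lambda(B)$. We will show that, for every $\pi$,

$$K:=\int_0^1\mathcal H_{t_\lambda(w)}(\pi)\,dw\le\frac{\Lambda+5}c. \tag{4.7}$$

Proposition 2.1(b) then gives $c\ln\tilde\Delta(B)\le\Lambda+5+c\ln4\le\Lambda+6$, which is the assertion.

Suppose first that $\bar\gamma>\sigma/8$. By (2.1), (2.3), and Lemma 4.2,

$$K\le\frac{2\max\{1,\lambda\}}{\gamma^2}(\Lambda+3)\le\frac{128\max\{1,\lambda\}}{\sigma^2r^2}(\Lambda+3),$$

and (4.7) holds.

Now suppose that $\bar\gamma\le\sigma/8$. Put $u_0=2\bar\gamma$ and $u_1=\sigma/2\ge2u_0$, and let

$$J=\int_0^1\varphi\big(\min\{2u_0/w,\,u_1\}\big)\,dw.$$

A change of variable and the monotonicity of $\varphi$ give

$$\int_{u_0}^{u_1}\frac{\varphi(2u)-\varphi(u)}{u^2}\,du=\Big(\int_{2u_0}^{u_1}+\,2\int_{u_1}^{2u_1}-\int_{u_0}^{2u_0}\Big)\frac{\varphi(u)}{u^2}\,du\ge\frac{J-\varphi(2u_0)}{2u_0}.$$

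Since $F(u_1)\ge0$, Lemma 4.4 yields

$$J\le\varphi(4\bar\gamma)+\frac{128\bar\gamma}\sigma F(2\bar\gamma).$$

We bound the first term by (2.1) and Lemma 4.2, and the second by Lemma 4.3:

$$J\le\frac{128}{\sigma r^2}(\Lambda+3)+\frac{128}{\sigma r}\Big(\frac83\Lambda+14\Big)\le\frac{128}{\sigma r^2}\Big(\frac{11}3\Lambda+17\Big).$$

The derivative of the logit is at most $2/\sigma$ within distance $\sigma/2$ of $p$. Hence $\lambda\le2\bar\gamma/\sigma\le\frac14$ and $\lambda^*=\frac23$. By (2.3),

$$t_\lambda(w)\le\min\Big\{\frac{6\bar\gamma^2}{\sigma^2w^2},\ \frac23\Big\}\le\frac2{3\sigma}\min\Big\{\frac{64\bar\gamma^2}{\sigma w^2},\ \sigma\Big\}.$$

The last minimum is the scale of the entropy in the integrand of $J$. So (2.1) gives

$$K\le\frac{2J}{3\sigma}\le\frac{320(\Lambda+5)}{\sigma^2r^2},$$

which is (4.7). ∎

## 5. GENERALIZATION BOUNDS WITH FREQUENCIES OF FUNCTIONS

We turn to the second cause of overestimation named in [1]. Let $\omega(B)=\mathrm P[\mu S\in B]$ be the frequency with which the algorithm returns a function from $B$. We call $\mu'$ a *rearrangement* of $\mu$ if it returns every function with the same frequency as $\mu$.

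**Theorem 5.1.** *For every learning algorithm $\mu$ and every layer $m$ with $\Gamma_m>0$,*

$$Q_{\varepsilon,m}(\mu)\le\min_{B\subseteq A_m}\big\{\omega(A_m\setminus B)+\tilde\Delta(B)\,\Gamma_m\big\}.$$

*If $\lambda_m<\infty$, then some rearrangement $\mu'$ of $\mu$ satisfies either $Q_{\varepsilon,m}(\mu')\ge\frac12$ or*

$$Q_{\varepsilon,m}(\mu')\ge\min_{B\subseteq A_m}\big\{\omega(A_m\setminus B)+e^{-6}\tilde\Delta(B)^c\,\Gamma_m\big\},\qquad c=\frac{\sigma^2}{320\max\{1,\lambda_m\}}.$$

**Proof.** For every $B\subseteq A_m$, we have $Q_{\varepsilon,m}\le\omega(A_m\setminus B)+P_\varepsilon(B)$. Theorem 3.1 gives the first assertion.

For the second, form a bipartite graph. Its left vertices are the training samples $S$ with $\mu S\in A_m$. Its right vertices are all training samples $S'$. Join $S$ to $S'$ if $\mu S$ overfits on $S'$.

Take a minimum vertex cover, and let $B$ consist of the functions $\mu S$ for the left vertices outside the cover. The cover contains every left vertex with $\mu S\notin B$. It also contains every right vertex on which a function from $B$ overfits. By König's theorem, there is a matching of the same size as the cover, that is, of size at least

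$$C_L^l\big(\omega(A_m\setminus B)+P_\varepsilon(B)\big).$$

Extend the matching to a permutation $S\mapsto S'$ of all training samples, and set $\mu'S'=\mu S$. Then $\mu'$ is a rearrangement of $\mu$, and $Q_{\varepsilon,m}(\mu')\ge\omega(A_m\setminus B)+P_\varepsilon(B)$. This suffices if $B$ is empty. Otherwise, apply Theorem 4.1 to $B$. ∎

Thus a rare function is charged at most its frequency, and the remaining functions are charged through their soft shatter coefficient. No bound that uses only the error vectors and their frequencies can go below the lower estimate of the theorem.

## 6. EXAMPLES AND CONCLUSIONS

In the first two examples, $B$ lies in the layer $m=l=k=L/2$. We assume that $\varepsilon\le\frac14$ and $z=\varepsilon\sqrt L\ge1$. Then (1.1) gives $\varepsilon\le\gamma\le2\varepsilon$, and

$$\lambda=\lambda_m=2\ln\frac{1+\gamma}{1-\gamma}\le9\varepsilon.$$

**A chain of functions.** Let $B$ consist of the error sets $\{i,\dots,i+m-1\}$ for $i=1,\dots,m$. The multiplier of $\Gamma_m$ in (1.2), and in the splitting and connectivity bound, is $L/2$.

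For every $t>0$, the chain splits into at most $1+tL$ clusters of diameter at most $1/t$. Hence $\mathcal H_t\le1+\ln(1+tL)$. By (2.3) and Proposition 2.1(b),

$$\tilde\Delta(B)\le4e^3\big(1+\tfrac32\lambda^2L\big).$$

On the other hand, $\sum_be^{-t\rho(a,b)}\le\coth t\le2/t$ for $t\le1$. Lemma 4.2 with the uniform distribution then gives

$$\frac{z^2}{8e^3}\le\frac{P_\varepsilon(B)}{\Gamma_m}\le\tilde\Delta(B)\le4e^3(1+122z^2).$$

So the new bound is exact up to an absolute factor, and its multiplier stays bounded when $L\to\infty$ with $z$ fixed.

In this limit, $\Gamma_m$ tends to the normal tail at $z$, and the expected maximal overfitting $E$ has order $L^{-1/2}$. Even a concentration bound $\exp(-L(\varepsilon-E)^2/2)$, with the exact expectation and the limiting variance, would exceed $\Gamma_m$ by a factor exponential in $z$.

**A set of large dimension.** Fix $m-n$ common errors and $n$ disjoint pairs of other objects. Let each function err on the common objects and on one object of each pair. Then $|B|=2^n$, the VC dimension is $n$, and the diameter is $2n$. Proposition 2.1 gives $\tilde\Delta(B)\le4e^{36\varepsilon n}$. This is bounded for $n\le1/\varepsilon$, although the cardinality and the dimension may grow without limit as $\varepsilon\to0$.

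**The role of the odds ratio.** Let $l=k\to\infty$, with $m\ge3$ fixed and $\varepsilon=(m-2)/k$. Then $s_m=1$, $\Gamma_m\to(m+1)2^{-m}$, and $\lambda_m\to\ln(m-1)$. Let $B_1$ consist of $m+1$ functions of the $m$th layer that share $m-1$ errors. Let $B_2$ consist of all $m$-element subsets of a set of size $m+1$. Each of these sets has $m+1$ elements at mutual distance 2, but

$$\limsup\frac{P_\varepsilon(B_1)}{\Gamma_m}\le\frac{m\,2^{-m+1}}{(m+1)2^{-m}}<2,\qquad \liminf\frac{P_\varepsilon(B_2)}{\Gamma_m}\ge\frac{C_{m+1}^2\,2^{-m-1}}{(m+1)2^{-m}}=\frac m4.$$

A valid multiplier that depends only on distances and error counts must therefore be asymptotically at least $m/4$ for $B_1$ as well. Any converse for it has exponent $O(1/\lambda_m)$. Hence the order of dependence on $\lambda(B)$ in Theorem 4.1 cannot be improved.

**Conclusions and further work:**

– The local shatter coefficient in the bounds of [1] can always be replaced by the soft coefficient, with no loss in the hypergeometric tail.

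– For balanced partitions and bounded odds ratios, distances determine the multiplier of the tail in each layer up to an absolute power. We have not optimized this power, and it is small: $c=1/5120$ for $l=k$ and $\lambda_m\le1$. The converse weakens for strongly unbalanced partitions and does not cover $\lambda_m=\infty$. The upper bound has no such restrictions.

– Like (1.2), our bounds refer to error vectors on the full sample. They use no property of the algorithm beyond its frequencies, so bounds designed for empirical risk minimization [2, 3] may be smaller on particular sets. Measuring the soft coefficient on real data is left for further work.
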